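# Performance limits of transformed Schatten-1 regularization for uniform low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** Low-rank matrix recovery asks for a matrix of small rank that agrees with given linear measurements. Nonconvex penalties such as the transformed Schatten-1 (TS1) function are used in the hope that they need fewer measurements than the nuclear norm and can still be minimized quickly. We test this hope for guarantees that cover all matrices of rank $r$ at once. Consider $d$ Gaussian measurements of an $m\times n$ matrix with $rn^{2/3}\ll m\ll n$. The global TS1 minimizer is exact when $d>(2+\epsilon)nr$, which is optimal, and the nuclear norm minimizer is exact when $d>(4+\epsilon)nr$. We prove that the second number is the algorithmic threshold. If $d<(4-\epsilon)nr$, every method that applies the measurement operator and its adjoint at most $cm^2/(n\log n)$ times fails on some well-conditioned matrix of rank $r$, where its output is almost orthogonal to the truth. This result is unconditional and allows unlimited computation between applications. A gap persists at every aspect ratio, and for square matrices it contains $4nr<d<5.82nr$. If planted random quadratic equations are hard to solve, the threshold $4nr$ also applies to all polynomial-time algorithms, in a narrower range of dimensions.

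**Keywords** Low-rank matrix recovery · Transformed Schatten-1 penalty function · Uniform recovery · Query complexity · Computational threshold

## 1 Introduction

Many tasks in imaging, recommendation and system identification lead to the problem

$$\min_{X\in\mathbb R^{m\times n}}\operatorname{rank}(X)\quad\text{s.t.}\quad\mathcal A(X)=b,\tag{1}$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ is linear and $b=\mathcal A(X_0)$ for an unknown $X_0$ of rank at most $r$. Its usual convex relaxation [1] is

$$\min_X\|X\|_*\quad\text{s.t.}\quad\mathcal A(X)=b.\tag{2}$$

Recovery guarantees come in two forms. A *nonuniform* guarantee concerns one matrix chosen independently of $\mathcal A$. A *uniform* guarantee says that a single $\mathcal A$ works for all matrices of rank $r$. Guarantees based on the restricted isometry property (RIP) are uniform. For Gaussian $\mathcal A$ and $r\ll m\le n$, problem (2) is uniformly exact with about $4r(\sqrt m+\sqrt n)^2$ measurements, by the argument of Oymak and Hassibi [2]. Problem (1) needs only about $2r(m+n)$ [3].

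Nonconvex penalties are meant to close such gaps. The TS1 penalty of Zhang, Yin and Xin [4] gives the problem

$$\min_X T(X)=\sum_i\frac{(a+1)\sigma_i(X)}{a+\sigma_i(X)}\quad\text{s.t.}\quad\mathcal A(X)=b,\tag{3}$$

where $a>0$. Wang et al. [5] proved that (1) and (3) have the same solution under an RIP condition; see also [6]. They also proposed a fast proximal method, ATS1PGA, and studied its convergence to stationary points. Sharp RIP thresholds are now known for other nonconvex models [7, 8]. In the nonuniform setting, experiments of Romanov and Gavish [9] indicate that nonconvex shrinkage succeeds close to the parameter count $r(m+n)$.

The uniform theorem of [5] concerns the global minimizer, while the algorithm is analyzed only up to stationarity. This raises a basic question: can any fast algorithm deliver the uniform guarantee of the nonconvex model, or at least improve on the nuclear norm? Write $d\approx\alpha nr$ and $m\approx\gamma n$. Our findings are as follows.

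1. Problem (3) is uniformly exact for $\alpha>2(1+\gamma)$. For $\alpha>4(1+\sqrt\gamma)^2$, a nuclear norm method reaches any fixed accuracy with a bounded number of applications of $\mathcal A$ and $\mathcal A^*$. These two benchmarks use standard arguments.
2. Our main result is that for $\alpha<\big(1+\sqrt{1+\sqrt\gamma}\big)^2$, no method using at most $cm^2/(n\log n)$ such applications has a uniform guarantee, even for weak correlation with $X_0$.
3. Under a hardness hypothesis on planted quadratic equations, no polynomial-time algorithm is uniformly exact for $\alpha<4$, when $m\ge n^{0.99}$ and $r\le n^{0.01}$.

| Aspect ratio $\gamma$ | TS1 minimizer exact above | First-order methods fail below | Nuclear norm succeeds above |
|---|---|---|---|
| $0$ | 2 | **4** | **4** |
| $0.01$ | 2.02 | 4.19 | 4.84 |
| $1$ | 4 | 5.82 | 16 |

Thus, for wide matrices, the nuclear norm is optimal among these methods, although the TS1 model needs half as many measurements.

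To our knowledge, no algorithmic barrier for uniform recovery from Gaussian measurements was known above the parameter count of rank-$2r$ matrices. Lower bounds for general first-order methods [10] take the signal independent of the measurements. Hardness results based on negatively spiked Wishart matrices concern certification [11, 12] or correlated designs [13], and recent matrix-vector lower bounds [14] concern linear systems. Here $\mathcal A$ is exactly standard Gaussian, and the difficulty comes from the choice of $X_0$.

We borrow two ideas. One is quiet planting, with a transfer from the planted law to the original law [11, 15, 16]. The other is the truncation of likelihood ratios for adaptive queries, due to Simchowitz, El Alaoui and Recht [17].

Section 2 fixes the model and collects tools. Section 3 proves the two benchmarks. Section 4 proves the main theorem, Section 5 treats polynomial-time algorithms, and Section 6 concludes.

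## 2 Background

### 2.1 Measurement model and first-order methods

Under the law $\mathbb P$, the operator $\mathcal A$ has independent $N(0,1)$ entries. We put $p=nr$ and assume throughout that $m\le n$, $n\to\infty$, and

$$\frac mn\to\gamma\in[0,1],\qquad\frac dp\to\alpha\in(1,\infty),\qquad\frac{rn^{2/3}}m\to0.\tag{4}$$

The letters $c,C$ denote positive constants independent of $n$, and $\Pi_S$ is the orthogonal projection onto $S$. Let $\mathcal M$ be the set of rank-$r$ matrices whose nonzero singular values lie in $[1/2,2]$.

**Definition 1** A *first-order method with $N$ calls* receives $b$, makes at most $N$ adaptive calls, and outputs a matrix $\hat X$. Each call returns $\mathcal A(X)$ or $\mathcal A^*(y)$ exactly, for an argument of the method's choice. The method may use randomness and arbitrary measurable computation, but has no other access to $\mathcal A$.

This class contains ATS1PGA, singular value thresholding with any penalty and any momentum rule, factored gradient descent, and approximate message passing.

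### 2.2 Tools from random matrix theory

**Lemma 1** (see [18, 19]) *Let $\rho,t>0$. With probability at least $1-2e^{-t^2/2}$, every $\Delta$ with $\|\Delta\|_F\le1$ and $\|\Delta\|_*\le\rho$ satisfies*
$$\|\mathcal A(\Delta)\|_2\le\sqrt d+\rho(\sqrt m+\sqrt n)+t,$$
*and, if $\|\Delta\|_F=1$, also*
$$\|\mathcal A(\Delta)\|_2\ge\sqrt{d-1}-\rho(\sqrt m+\sqrt n)-t.$$

Taking $\rho=\sqrt r$ shows that, with probability tending to one,

$$\|\mathcal A(\Delta)\|_2\le C\sqrt d\,\big(\|\Delta\|_F+\|\Delta\|_*/\sqrt r\big)\quad\text{for all }\Delta.\tag{5}$$

**Lemma 2** (see [20, 21]) *Let $M$ be a $d\times p$ standard Gaussian matrix. Put $F(\lambda)=\det(\lambda I-M^TM)$ and $w(\lambda)=\lambda^{(d-p-1)/2}e^{-\lambda/2}$.*

*(a) For fixed $s\in(\sqrt\alpha-1,\sqrt\alpha+1)$, with probability tending to one $M$ has a singular value within distance $1$ of $s\sqrt p$.*

*(b) We have*
$$\mathbb E\int_0^\infty|F(\lambda)|w(\lambda)\,d\lambda=2^{(d+p+1)/2}\,\frac{\Gamma(\frac{d+1}2)\Gamma(\frac{p+3}2)}{\Gamma(\frac32)}.$$

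Part (a) follows from eigenvalue rigidity [20]. For (b), the eigenvalues of $M^TM$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_iw(\lambda_i)$. The left side is therefore the ratio of the Laguerre–Selberg integrals in $p+1$ and $p$ variables [21].

We also use the Weyl and Mirsky inequalities for singular values, the Marchenko–Pastur law, and standard concentration bounds [19].

## 3 Equivalence of problem (1) and its relaxations

**Theorem 1** *Let $\alpha>2(1+\gamma)$. There is a constant $C_0$ such that the following holds with probability tending to one. Every nonzero $X_0$ of rank $q\le r$ is the unique solution of (1), and also of (3) for all $a<\sigma_q(X_0)/C_0$.*

*Proof* Choose $\delta>0$ with $(2+\delta)(1+\gamma)<(1-\delta)\alpha$, and let $k=\lfloor(2+\delta)r\rfloor$. The unit-norm matrices of rank at most $k$ have an $\epsilon$-net of size at most $(9/\epsilon)^{k(m+n+1)}\le(9/\epsilon)^{(1-\delta)d}$ [22].

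Each net point $X$ satisfies $\mathbb P(\|\mathcal A(X)\|_2\le t\sqrt d)\le(\sqrt e\,t)^d$. By (5), moving to the nearest net point changes $\mathcal A(X)$ by at most $C\epsilon\sqrt d$. Take $t=2C\epsilon$ with $\epsilon$ a small constant. A union bound gives $\|\mathcal A(X)\|_2\ge c\sqrt d\|X\|_F$ for all $X$ of rank at most $k$.

Let $\Delta\in\ker\mathcal A$ and $\mu=\sum_{i>2r}\sigma_i(\Delta)$. Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ is a best rank-$k$ approximation. Then $\|\Delta''\|_*\le\mu$ and $\sigma_{k+1}(\Delta)\le\mu/(\delta r)$, so $\|\Delta''\|_F\le\mu/\sqrt{\delta r}$. Since $\mathcal A(\Delta')=-\mathcal A(\Delta'')$, inequality (5) gives

$$\sum_{i\le r}\sigma_i(\Delta)\le\sqrt r\|\Delta'\|_F\le C_0\sum_{i>2r}\sigma_i(\Delta).\tag{6}$$

Now let $X=X_0+\Delta\ne X_0$ be feasible. Put $x_i=\sigma_i(X)$, $\sigma_i=\sigma_i(X_0)$ and $\nu=\sum_{i>q}x_i$. Weyl's inequality gives $\sigma_{i+q}(\Delta)\le x_i$, so the right side of (6) is at most $C_0\nu$. Hence $\nu>0$, which proves the claim for (1).

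Mirsky's inequality and (6) give $\sum_{i\le q}|\sigma_i-x_i|\le C_0\nu$. Therefore
$$\frac{T(X)-T(X_0)}{a+1}=\sum_{i>q}\frac{x_i}{a+x_i}-\sum_{i\le q}\frac{a(\sigma_i-x_i)}{(a+\sigma_i)(a+x_i)}\ge\frac{\nu}{a+x_q}\Big(1-\frac{C_0a}{\sigma_q}\Big)>0.\qquad\square$$

**Remark 1** Uniform recovery forces $\mathcal A$ to be injective on the matrices supported on $2r$ fixed rows, so it requires $d\ge2nr$. Theorem 1 is thus optimal for $\gamma=0$.

**Theorem 2** *Let $\alpha>4(1+\sqrt\gamma)^2$. With probability tending to one, every $X_0$ of rank at most $r$ is the unique solution of (2). On the same event, for each $\epsilon\in(0,1)$, a first-order method with $O(\epsilon^{-3})$ calls achieves $\|\hat X-X_0\|_F\le C\epsilon\|X_0\|_F$ for all such $X_0$.*

*Proof* For a small constant $\delta>0$, Lemma 1 gives

$$\|\mathcal A(\Delta)\|_2\ge\delta\sqrt d\|\Delta\|_F\quad\text{whenever }\|\Delta\|_*\le(2+\delta)\sqrt r\|\Delta\|_F.\tag{7}$$

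By (5) and (7), the number $R=\|b\|_2/(\delta\sqrt d)$ lies between $\|X_0\|_F$ and $C\|X_0\|_F$. Suppose that

$$\|\hat X\|_*\le\|X_0\|_*+\epsilon\sqrt rR,\qquad\|\mathcal A(\hat X)-b\|_2\le\epsilon\sqrt dR.\tag{8}$$

For $\Delta=\hat X-X_0$, Mirsky's inequality gives $\|\hat X\|_*\ge\sum_i|\sigma_i(X_0)-\sigma_i(\Delta)|$. It follows that $\|\Delta\|_*\le2\sqrt r\|\Delta\|_F+\epsilon\sqrt rR$. If $\|\Delta\|_F>\epsilon R/\delta$, then (7) applies and contradicts (8). So $\|\Delta\|_F\le\epsilon R/\delta$, and the case $\epsilon=0$ proves the claim for (2).

For $j=1,\dots,\lceil1/\epsilon\rceil$, apply the Frank–Wolfe method to $\|\mathcal A(X)-b\|_2^2$ on
$$K_j=\{X:\|X\|_F\le R,\ \|X\|_*\le j\epsilon\sqrt rR\}.$$
After $t$ steps the objective gap is at most $4\operatorname{diam}(\mathcal AK_j)^2/t$ [23], which is at most $CdR^2/t$ by (5). So $O(\epsilon^{-2})$ steps achieve the residual bound in (8) whenever $X_0\in K_j$. Return the result for the smallest $j$ that achieves this bound. It satisfies (8). $\square$

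## 4 The proposed hard instance and its analysis

We now state the main result.

**Theorem 3** *Let $\alpha<\big(1+\sqrt{1+\sqrt\gamma}\big)^2$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for every first-order method with*
$$N\le\frac{c\,m^2}{n\log n}$$
*calls. With probability tending to one over $\mathcal A$, there exists $X_0\in\mathcal M$ for which the output on $b=\mathcal A(X_0)$ satisfies*

$$|\langle\hat X,X_0\rangle|\le\delta\|\hat X\|_F\|X_0\|_F\tag{9}$$

*with probability at least $1-e^{-cm^2/n}$ over the method's randomness.*

Note that (9) implies $\|\hat X-X_0\|_F\ge\sqrt{1-\delta^2}\,\|X_0\|_F$.

The idea is simplest for $\gamma=0$. The matrices with a fixed $r$-dimensional column space form a linear space of dimension $p$. The singular values of $\mathcal A$ on this space fill the interval $[\sqrt d-\sqrt p,\sqrt d+\sqrt p]$, whose interior contains $\sqrt p$ exactly when $d<4p$. Let $X_0$ be a singular vector whose singular value is close to $\sqrt p$. Then $\mathcal A^*(b)/\|b\|_2$ has the same size on this space as pure noise, so it does not reveal the column space.

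To make this precise, we construct the instance first and the operator afterwards. Set $\theta=0$ if $\gamma=0$. Otherwise choose $\theta\in(0,\sqrt\gamma)$ close enough to $\sqrt\gamma$. In both cases we obtain
$$\sqrt\alpha-1<\sqrt{1+\theta}<\sqrt\alpha+1.$$

**Definition 2** For $0\le\eta\le p^{-4}$, the planted law $\mathbb Q$ is generated as follows.

1. Draw a Haar matrix $U\in\mathbb R^{m\times r}$ with orthonormal columns, and independent standard Gaussian matrices $B_0\in\mathbb R^{m\times n}$ and $W\in\mathbb R^{r\times n}$. Put
$$B=(I+\theta UU^T)^{1/2}B_0,\qquad Z=U^TB+\eta W,\qquad x=UZ/\|Z\|_F.$$
2. Let $\mathcal C:\mathbb R^{m\times n}\to\mathbb R^{d-1}$ have independent rows that are standard Gaussian on $x^\perp$.
3. Draw an independent Haar orthogonal matrix $O\in\mathbb R^{d\times d}$, and set
$$\mathcal A(X)=O\begin{pmatrix}\langle B,X\rangle\\ \mathcal C(X)\end{pmatrix},\qquad X_0=\frac{\sqrt{(1+\theta)pr}}{\langle B,UZ\rangle}\,UZ.$$

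Then $b=\sqrt{(1+\theta)pr}\,Oe_1$ depends only on $O$. The singular values of $Z$ concentrate at $\sqrt{(1+\theta)n}$, and $\langle B,UZ\rangle$ concentrates at $(1+\theta)p$. Hence $\mathbb Q(X_0\notin\mathcal M)\le e^{-cn}$.

The proof of Theorem 3 rests on three lemmas. The first transfers statements from $\mathbb Q$ to $\mathbb P$ at a polynomial cost.

**Lemma 3** *There are numbers $\epsilon_n\to0$, independent of $\eta$, such that every Borel set $E$ of operators satisfies*
$$\mathbb P(\mathcal A\in E)\le p^8\,\mathbb Q(\mathcal A\in E)+\epsilon_n.$$

*Proof* First let $\eta>0$ and fix $U$. Let $M\in\mathbb R^{d\times p}$ be the restriction of $\mathcal A$ to $\{UZ':Z'\in\mathbb R^{r\times n}\}$. Under both laws, the restriction to the orthogonal complement is standard Gaussian and independent of $M$. So it suffices to compare the laws of $M$.

*Step 1: a density formula.* For a unit vector $v\in\mathbb R^p$, write
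$$M=y(sv+\zeta)^T+M',$$
where $\|y\|_2=1$, $\zeta\perp v$, $M'v=0$ and $y^TM'=0$.

Under $\mathbb P$, take $v$ uniform and independent of $M$, and take $s>0$. Given $v$, the variables $y,s,\zeta$ are independent, $y$ is uniform, $\zeta$ is standard Gaussian on $v^\perp$, and $s$ has density
$$f_d(s)=\frac{s^{d-1}e^{-s^2/2}}{2^{d/2-1}\Gamma(d/2)}.$$
Given these variables, $M'$ is standard Gaussian on $y^\perp\otimes v^\perp$.

Under $\mathbb Q$, take $v=Z/\|Z\|_F$ and $y=Oe_1$, so that $sv+\zeta=U^TB$. Given $Z$, the matrix $U^TB$ has law $N(\varrho Z,\tau^2I)$, where $\varrho=(1+\theta)/(1+\theta+\eta^2)$ and $\tau^2=\varrho\eta^2$. The preceding description therefore holds with two changes:

- $\zeta$ has variance $\tau^2$ in each direction of $v^\perp$;
- $s$ is distributed as $\varrho\|Z\|_F+\tau N(0,1)$, whose density $f$ is at least $c$ within distance $2$ of $\sqrt{(1+\theta)p}$.

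Discarding the part with $s<0$, we see that $\mathbb Q$ gives $(M,v)$ a density relative to $\mathbb P$ of at least
$$h(M,v)=\frac{f(s)}{f_d(s)}\,\tau^{1-p}e^{-\|\zeta\|_2^2/(2\tau^2)},\qquad s=\|Mv\|_2,\quad\zeta=\frac{(I-vv^T)M^TMv}s.$$

*Step 2: a typical event.* Put $\Xi=2^{(d+p)/2}\Gamma(d/2)\Gamma(p/2)$. The expectation in Lemma 2(b) is at most $Cp^2\Xi$. So, with $\mathbb P$-probability $1-\epsilon_n$, we have $\int|F|w\le p^3\Xi$, and $M^TM$ has an eigenvalue $\lambda_0$ with $|\sqrt{\lambda_0}-\sqrt{(1+\theta)p}|\le1$. Fix such an $M$.

On $I_0=[\lambda_0-1,\lambda_0+1]$, Markov's inequality for polynomials gives $\max|F^{(k)}|\le p^{2k}\max|F|$. By Taylor's formula, $|F(\lambda_0+\mathrm ip^{-2})|\le e\max_{I_0}|F|$. The case $k=1$ also gives $\max_{I_0}|F|\le2p^2\int_{I_0}|F|$. Since $w$ varies by a bounded factor on $I_0$,

$$w(\lambda_0)\,|F(\lambda_0+\mathrm ip^{-2})|\le Cp^5\Xi.\tag{10}$$

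*Step 3: integration near the eigenvector.* Let $\lambda_1,\dots,\lambda_{p-1}$ be the other eigenvalues, and put $\mu_i=|\lambda_0+\mathrm ip^{-2}-\lambda_i|\ge p^{-2}$. In the eigenbasis write $v=(\sqrt{1-\|\xi\|_2^2},\xi)$, and restrict $\xi$ to
$$\sum_i\mu_i^2\xi_i^2\le2p\tau^2\lambda_0.$$
The right side is $O(p^{-6})$. On this region we thus have $\|\xi\|_2^2=O(p^{-2})$ and $|s^2-\lambda_0|=O(p^{-4})$. Moreover,
$$s^2\|\zeta\|_2^2\le\|(M^TM-\lambda_0I)v\|_2^2\le\sum_i\mu_i^2\xi_i^2.$$
Hence
$$h(M,v)\ge\frac{c\,\tau^{1-p}}{f_d(\sqrt{\lambda_0})}\exp\Big(-\frac{\sum_i\mu_i^2\xi_i^2}{2\tau^2\lambda_0}\Big).$$

The region carries at least half of the integral of this Gaussian function. Surface measure dominates $d\xi$, the sphere has area $2\pi^{p/2}/\Gamma(p/2)$, and $\prod_i\mu_i=p^2|F(\lambda_0+\mathrm ip^{-2})|$. Averaging over $v$ and using (10), we obtain for large $n$
$$\mathbb E_vh(M,v)\ge\frac{c\,\Xi}{p^2\sqrt{\lambda_0}\,w(\lambda_0)|F(\lambda_0+\mathrm ip^{-2})|}\ge cp^{-15/2}\ge p^{-8}.$$
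This proves the lemma for $\eta>0$.

As $\eta\to0$, the law of $\mathcal A$ converges weakly to its law for $\eta=0$. The inequality passes to the limit for closed $E$, and then extends to Borel $E$ by inner regularity. $\square$

The second lemma says that, even given $B$, the hidden direction is unlikely to correlate with a prescribed small subspace.

**Lemma 4** *There is $c_0>0$ such that, outside a set of matrices $B$ of $\mathbb Q$-probability $e^{-cn}$, every subspace $S\subset\mathbb R^{m\times n}$ and every $\omega>0$ satisfy*
$$\mathbb Q\big(\|\Pi_S(UU^TB)\|_F>\omega\sqrt p\ \big|\ B\big)\le5^{\dim S}\exp\big(Cr^{3/2}\sqrt m-c_0\,\omega m\sqrt r\big).$$

*Proof* We may assume $\|B\|\le C\sqrt n$.

*Step 1: the conditional law of $U$.* We show that, given $B$, the density of $U$ is proportional to $\exp(-\frac12\operatorname{tr}U^T\Sigma^{-1}U)$ for a matrix $\Sigma$ with

$$\operatorname{tr}\Sigma=1,\qquad\frac cmI\preceq\Sigma\preceq\frac CmI.\tag{11}$$

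For $\theta=0$, take $\Sigma=I/m$. For $\theta>0$ we have $m\asymp n$, and the density is proportional to $\exp(\frac\vartheta2\operatorname{tr}U^TBB^TU)$, where
$$\vartheta=\frac\theta{1+\theta}<\frac{\sqrt\gamma}{1+\sqrt\gamma}.$$
This is the subcritical regime of the spiked covariance model [24].

Let $g(z)=\int(z-\lambda)^{-1}d\mathrm{MP}_\gamma(\lambda)$, where $\mathrm{MP}_\gamma$ is the Marchenko–Pastur law. At its upper edge $z_+=(1+\sqrt\gamma)^2$ we have $g(z_+)=1/(\sqrt\gamma+\gamma)$. Thus $\vartheta z_+g(z_+)<1$ and $\gamma g(z_+)>\vartheta$. Fix $z_1>z_0>z_+$ with $\vartheta z_0g(z_0)<1$ and $\gamma g(z_1)>\vartheta$.

Since $U$ is independent of $B_0$ and $r=o(m)$, concentration shows that, with probability $1-e^{-cn}$,
$$B_0B_0^T\prec z_0nI\qquad\text{and}\qquad\vartheta z_0\,U^T(z_0I-B_0B_0^T/n)^{-1}U\preceq I.$$
These inequalities give $B_0B_0^T\preceq z_0n(I-\vartheta UU^T)$, that is, $BB^T\preceq z_0nI$.

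As $B-B_0$ has rank at most $r$, we also have $\operatorname{tr}(z_1nI-BB^T)^{-1}>\vartheta$ with probability $1-e^{-cn}$. So this trace equals $\vartheta$ at some $z\in[z_1,z_0+1/\vartheta]$. The matrix $\Sigma=\vartheta^{-1}(znI-BB^T)^{-1}$ has the required properties.

*Step 2: comparison with a Gaussian matrix.* Let $L\in\mathbb R^{m\times r}$ have independent $N(0,\Sigma)$ columns. Write $L=\tilde UR^{1/2}$ with $R=L^TL$. By (11), $\mathbb E\|R-I\|_F^2\le Cr^2/m$. So the event $\mathcal R=\{\|R-I\|_F\le Cr/\sqrt m\}$ has probability at least $1/2$.

Given $R$, the density of $\tilde U$ is proportional to $\exp(-\frac12\operatorname{tr}\tilde U^T\Sigma^{-1}\tilde UR)$. On $\mathcal R$, replacing $R$ by $I$ changes the exponent by at most $Cr^{3/2}\sqrt m$. Consequently, for every Borel set $E$,

$$\mathbb Q(U\in E\mid B)\le2e^{Cr^{3/2}\sqrt m}\Pr(\tilde U\in E,\ \mathcal R).\tag{12}$$

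*Step 3: the tail bound.* The lemma is trivial when $\omega$ is at most a constant multiple of $\sqrt{r/m}$. For larger $\omega$, on $\mathcal R$ we have
$$\|(\tilde U\tilde U^T-LL^T)B\|_F\le Cr\sqrt{n/m}\le\omega\sqrt p/2.$$
Take a $\frac12$-net of the unit sphere of $S$ with at most $5^{\dim S}$ points. If $\|\Pi_S(\tilde U\tilde U^TB)\|_F>\omega\sqrt p$, then some net point $Y$ has $\langle LL^TB,Y\rangle\ge\omega\sqrt p/4$.

This inner product is a sum of $r$ independent forms $\xi^TH\xi$, with $\xi$ standard Gaussian in $\mathbb R^m$ and $\|H\|_F\le\beta:=C\sqrt n/m$. Since $\operatorname{tr}H\le\beta\sqrt m$, each form satisfies
$$\mathbb E\,e^{\xi^TH\xi/(4\beta)}\le e^{\sqrt m/4+1/8}.$$
The probability for one net point is therefore at most $\exp(r\sqrt m-c_0\omega m\sqrt r)$. A union bound and (12) finish the proof. $\square$

The third lemma describes what adaptive calls reveal. Give $O$ and $B$ to the method for free, and fix $O$ and its internal randomness. Each call is then one call to $\mathcal C$ or $\mathcal C^*$. We may assume that the arguments of each type are orthonormal.

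After $t$ calls, let $S_t$ be the span of the matrix arguments. Let $y_1,\dots,y_j$ be the vector arguments, let $Y_t$ be their span, and put $G_i=\mathcal C^*(y_i)$. Define
$$V_t=\{Z'\in\mathbb R^{r\times n}:\langle U^TG_i,Z'\rangle=0\text{ for }i\le j\},$$
and let $J_t$ be the $j$-dimensional volume spanned by $U^TG_1,\dots,U^TG_j$. With $\omega_t=\|\Pi_{S_t}x\|_F$, put
$$\Lambda_t=(1-\omega_t^2)^{-(d-1-j)/2}\exp\Big(-\frac{\|\Pi_{Y_t^\perp}\mathcal C(\Pi_{S_t}x)\|_2^2}{2(1-\omega_t^2)}\Big).$$
These quantities depend only on $U$, $Z$ and the list $\mathsf a$ of answers.

**Lemma 5** *Let $\eta>0$ and $t\le p/2$, and condition on $U$ and $B$. Let $\varphi$ be the $N(U^TB,\eta^2I)$ density, and let $\mathbb P_0$ be the law of $\mathsf a$ when $\mathcal C$ is standard Gaussian. Under $\mathbb Q$, the joint law of $(\mathsf a,Z)$ is*

$$\mathbb P_0(d\mathsf a)\;\Lambda_t\,\frac{(\sqrt{2\pi}\,\|Z\|_F)^j}{J_t}\,\varphi(Z)\,\mathrm{vol}_{V_t}(dZ).\tag{13}$$

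*Proof* We use induction on $t$, the case $t=0$ being clear. Assume (13) at time $t$. Since $\dim V_t>\dim S_{t+1}$, we have $\omega_{t+1}<1$ almost surely.

Each argument is a function of earlier answers. Hence, given $Z$ and these answers, the rows of $\mathcal C$ in an orthonormal basis of $Y_t^\perp$ are independent $N(0,I-xx^T)$ vectors conditioned on their restrictions to $S_t$. The joint density of those restrictions, relative to the standard Gaussian law, is $\Lambda_t$.

Suppose the next call is to $\mathcal C$. The new part of its answer has conditional density $\Lambda_{t+1}/\Lambda_t$ relative to its law under $\mathbb P_0$. Nothing else in (13) changes.

Suppose instead that the next call returns $G=\mathcal C^*(y)$. Its new part $G'=\Pi_{S_t^\perp}G$ is a standard Gaussian vector conditioned to lie on the affine hyperplane $\mathcal H$ where $\Psi(G',Z):=\langle G,UZ\rangle$ vanishes. This hyperplane lies at distance
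$$\ell=\frac{|\langle G,\Pi_{S_t}x\rangle|}{\sqrt{1-\omega_t^2}}$$
from the origin. We have
$$\frac{\Lambda_{t+1}}{\Lambda_t}=\sqrt{1-\omega_t^2}\,e^{\ell^2/2},\qquad\|\nabla_{G'}\Psi\|=\sqrt{1-\omega_t^2}\,\|Z\|_F.$$
If $\phi$ is the standard Gaussian density on $S_t^\perp$, the conditional law of $G'$ is therefore
$$\sqrt{2\pi}\,e^{\ell^2/2}\phi(G')\,\mathrm{vol}_{\mathcal H}(dG')=\frac{\Lambda_{t+1}}{\Lambda_t}\sqrt{2\pi}\,\|Z\|_F\,\phi(G')\,\frac{\mathrm{vol}_{\mathcal H}(dG')}{\|\nabla_{G'}\Psi\|}.$$

With the earlier answers fixed, $\Psi$ is a polynomial on $S_t^\perp\times V_t$. The coarea formula on its zero set gives
$$\mathrm{vol}_{V_t}(dZ)\,\frac{\mathrm{vol}_{\mathcal H}(dG')}{\|\nabla_{G'}\Psi\|}=dG'\,\frac{\mathrm{vol}_{V_{t+1}}(dZ)}{\|\nabla_Z\Psi\|}.$$
Finally, $\|\nabla_Z\Psi\|=\|\Pi_{V_t}U^TG\|_F=J_{t+1}/J_t$. This yields (13) at time $t+1$. $\square$

We can now prove the main theorem.

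*Proof of Theorem 3* Take $\eta=p^{-4}$ and treat $\hat X$ as one more matrix argument. For a small constant $c_1\le\delta/6$, put
$$\omega=\frac{c_1m}{n\sqrt r},\qquad u_t=\frac{\|\Pi_{S_t}(UU^TB)\|_F}{\sqrt p}.$$

Let $\mathcal G$ be the event that $\frac12\sqrt p\le\|Z\|_F\le2\sqrt p$, that $\|W\|_F\le2\sqrt p$, and that $J_t\ge1$ for all $t\le N$. At a call to $\mathcal C^*$, the ratio $J_{t+1}/J_t$ is at least the norm of the projection of $G$ onto $UV_t\cap S_t^\perp\cap x^\perp$. This projection is conditionally standard Gaussian, in dimension at least $p-N-1\ge p/2$. Hence $\mathbb Q(\mathcal G^c)\le e^{-cp}$.

On $\mathcal G\cap\{u_t\le\omega\}$ we have $\omega_t\le2(\omega+2\eta)\le3\omega$, and so $\Lambda_t\le e^{9d\omega^2}$. The integral of $\varphi$ over any subspace of codimension $j$ is at most $(\sqrt{2\pi}\,\eta)^{-j}$. Integrating (13) over $Z$, and then over $U$, gives
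$$\mathbb Q(\mathcal G,\ u_t\le\omega<u_{t+1}\mid B)\le e^{9d\omega^2}\Big(\frac{2\sqrt p}\eta\Big)^N\Pr(u_{t+1}>\omega).$$
In the last probability, $U$ has its conditional law given $B$, while the answers have law $\mathbb P_0$ independently of $U$. Thus $S_{t+1}$ is independent of $U$, and Lemma 4 applies. For nonexceptional $B$, the right side is at most
$$\exp\Big(\big(9(\alpha+1)c_1^2-c_0c_1\big)\frac{m^2}n+C(N+1)\log n+Cr^{3/2}\sqrt m\Big).$$

By (4), both $r^{3/2}\sqrt m$ and $\log n$ are $o(m^2/n)$. Choose $c_1$ small, and then choose the constant in the bound on $N$ small. Summing over $t\le N$ shows that, outside an event of $\mathbb Q$-probability $e^{-2cm^2/n}$, we have $X_0\in\mathcal M$ and $\omega_{N+1}\le3\omega\le\delta$. The last inequality implies (9).

It remains to return to $\mathbb P$. Let $E$ be the set of operators for which the conditional $\mathbb Q$-probability that $X_0\notin\mathcal M$ or (9) fails exceeds $e^{-cm^2/n}$. Markov's inequality gives $\mathbb Q(\mathcal A\in E)\le e^{-cm^2/n}$. By Lemma 3,
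$$\mathbb P(\mathcal A\in E)\le p^8e^{-cm^2/n}+\epsilon_n\to0.$$
For each $\mathcal A\notin E$, averaging over the conditional law of $X_0$ produces the required matrix. $\square$

**Remark 2** For $\gamma=0$, Theorems 2 and 3 give a sharp transition at $\alpha=4$. The number of calls needed for a fixed relative accuracy jumps there from $O(1)$ to at least $cm^2/(n\log n)$.

**Remark 3** We have $\big(1+\sqrt{1+\sqrt\gamma}\big)^2\ge4+\sqrt\gamma>2(1+\gamma)$. So every aspect ratio has a range of $\alpha$ in which (3), with a fixed $a$, is exact on all of $\mathcal M$, but no method covered by Theorem 3 solves it on all of $\mathcal M$. In this range, for fixed $r$ and $\gamma>0$, the bound on $N$ is optimal up to the logarithm, since $d=O(n)$ calls reveal $\mathcal A$ completely.

## 5 Extension to polynomial-time algorithms

A polynomial-time algorithm can read all of $\mathcal A$, so here we use a hardness assumption. We work in the idealized model in which real arithmetic, matrix decompositions and sampling are exact. Symmetric matrices carry the Frobenius inner product. A quantity is *negligible* if it decays faster than every inverse polynomial.

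**Hypothesis 1** Fix $\epsilon>0$, and let $g$ be uniform on the unit sphere of $\mathbb R^k$. Suppose an algorithm receives at most $k^{2-\epsilon}$ independent standard Gaussian symmetric matrices $H_i$, each conditioned on $g^TH_ig=0$. If it runs in polynomial time, it outputs $\pm g$ with negligible probability.

This hypothesis is unproved. Known polynomial-time methods for finding a rank-one matrix in a subspace need on the order of $k^2$ equations [25]. For the related refutation problem, Hsieh and Kothari [26] give evidence of hardness below the same order.

**Theorem 4** *Assume Hypothesis 1, and let $m\ge n^{0.99}$, $r\le n^{0.01}$ and $\alpha<4$. Then no polynomial-time algorithm with input $(\mathcal A,b)$ has the following property: for a set of operators of $\mathbb P$-probability at least $1/2$, it recovers each $X_0\in\mathcal M$ exactly with probability at least $1/2$.*

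*Proof* Suppose such an algorithm exists. The proof of Lemma 3 applies with $\theta=0$, because $\alpha<4$. So under $\mathbb Q$ with $\theta=\eta=0$, the algorithm outputs $X_0$, a multiple of $UU^TB$, with probability at least $p^{-8}/5$.

Let $k=\lceil n^{0.51}\rceil$. We simulate this planted law from $4d\le k^{1.99}$ matrices $H_i$. The estimates below hold outside negligible events.

*Step 1: an almost isometric embedding.* Draw a standard Gaussian $B$ and an independent Haar frame $U_0\in\mathbb R^{m\times r}$. Split $\mathbb R^m$ into spaces $\mathcal E_l$ spanned by consecutive eigenvectors of $BB^T$, each of dimension between $kr$ and $2kr$. Put $R_l=(U_0^T\Pi_{\mathcal E_l}U_0)^{1/2}$, draw independent Haar isometries $O_l:\mathbb R^k\otimes\mathbb R^r\to\mathcal E_l$, and set
$$K=\sum_lO_l(I_k\otimes R_l),\qquad U(h)=K(h\otimes I_r).$$
Then $K^TK=I$. For a fixed unit vector $h$, the component of $U(h)$ in each $\mathcal E_l$ is an independent Haar frame times $R_l$. The same is true of $U_0$. So $U(h)$ is Haar and independent of $B$.

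For symmetric $Y\in\mathbb R^{k\times k}$, define $\Phi(Y)=K(Y\otimes I_r)K^TB$. Then
$$\Phi(hh^T)=U(h)U(h)^TB,\qquad\|\Phi(Y)\|_F^2=\operatorname{tr}(Y^2D),$$
where $D$ is the symmetric matrix with $h^TDh=\|U(h)^TB\|_F^2$.

Let $\lambda_l^-$ and $\lambda_l^+$ be the extreme eigenvalues of $BB^T$ on $\mathcal E_l$. For unit $h$, both $h^TDh$ and $\|U_0^TB\|_F^2\ge p/2$ lie between $\sum_l\lambda_l^-\operatorname{tr}R_l^2$ and $\sum_l\lambda_l^+\operatorname{tr}R_l^2$. These sums differ by at most
$$\|B\|^2\max_l\operatorname{tr}R_l^2\le Cnkr^2/m.$$
So, in a suitable orthonormal basis, $D=\kappa^2\operatorname{diag}(e^{2t_i})$ with $\kappa>0$ and $|t_i|\le Ckr/m\le Cn^{-0.47}$.

*Step 2: the measurements.* Put $S=\operatorname{diag}(e^{t_i/2})$. If $A$ is standard Gaussian, then $\Phi^*(A)=\kappa SHS$, where the orthonormal coordinates of $H$ are independent centered Gaussians with variances
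$$\cosh(t_i-t_j)=1+O(n^{-0.94}).$$
Call this law $\nu$, and let $\psi$ be its density relative to the standard Gaussian law.

The function $\log\psi$ is quadratic, with coefficient matrix of Frobenius norm $O(kn^{-0.94})=O(n^{-0.43})$. Under the standard Gaussian law on any hyperplane its mean is $o(1)$. By the Hanson–Wright inequality, $\psi(H_i)\in[2/3,2]$ outside a negligible event.

Accept each $H_i$ with probability $\min\{1,\psi(H_i)/2\}$. At least $d-1$ matrices are accepted. Up to negligible total variation, they are independent samples of $\nu$ conditioned on $g^THg=0$. For each accepted $H$, draw a standard Gaussian $A$ conditioned on $\Phi^*(A)=\kappa SHS$. The resulting matrices are standard Gaussian on $\Phi(hh^T)^\perp$, where
$$h=S^{-1}g/\|S^{-1}g\|_2.$$
Use $d-1$ of them as the rows of $\mathcal C$, draw $O$, and form $(\mathcal A,b)$ as in Definition 2. No step requires knowledge of $g$.

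*Step 3: conclusion.* If $h$ were uniform, the simulated instance would have law $\mathbb Q$ up to negligible error. Its actual density is $\det(S)\|Sh\|_2^{-k}$, whose logarithm equals
$$\tfrac12\sum_it_i(1-kh_i^2)+O(n^{-0.43}).$$
Since $\sum_it_i^2=O(n^{-0.43})$, this density is at least $1/2$ outside a set of negligible uniform measure.

The algorithm therefore returns a nonzero multiple of $\Phi(hh^T)$ with probability at least $p^{-8}/11$. As $\Phi$ is injective, linear algebra yields $\pm h$, and then $\pm g$. This contradicts Hypothesis 1. $\square$

## 6 Conclusion and future work

This paper compared the uniform guarantee of the TS1 model with what algorithms can deliver. For wide matrices satisfying (4), TS1 minimization is exact from the optimal $2nr$ Gaussian measurements. Fast first-order methods need $4nr$, which the nuclear norm already attains. Under Hypothesis 1, and in the range of Theorem 4, the same holds for all polynomial-time algorithms. Our hard matrices depend on the operator, so these results are consistent with the observed advantage of nonconvex shrinkage on independently chosen matrices.

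Two questions remain open. For $\gamma>0$ we prove a gap but do not locate the algorithmic threshold, and it is natural to ask whether it always equals the uniform threshold of the nuclear norm. It would also be valuable to treat ranks proportional to $m$ and structured measurements such as entrywise sampling.
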